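# Pricing an Orthoconvex Network through Hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of a theorem of Cardinal, Labbé, Langerman and Palop on the pricing of geometric transportation networks. The network is an orthoconvex polygon with $k$ vertices, and distances are measured in the Manhattan metric. Each of $n$ customers takes a cheapest route, with ties resolved in favor of the operator. Travel costs $1$ per unit of length outside the network and $R\in[0,1]$ inside it. The theorem says that a most profitable value of $R$ can be found in $O(nk\log n\log^3 k)$ time. We replace the case analysis and the successive divide-and-conquer algorithms of the original proof by one formula, valid for every customer. It yields the slightly better bound $O(nk\log^2 k\log(nk))$.

## 1 Introduction

Imagine a bus company that serves one district of a city and charges by the mile. If rides are cheap, people make detours to catch a bus, but each of them pays little. If rides are expensive, they board later, get off earlier, or walk all the way. To find the best rate, the company must anticipate these reactions. This is a *Stackelberg game*, with the company as *leader* and the customers as *followers*. Labbé, Marcotte and Savard [11] studied such games for tolls on graphs; see Cabello [3] for further references. Cardinal, Labbé, Langerman and Palop [4] introduced geometric versions, and we work in their *proportional pricing* model.

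The network $\mathcal N$ is an *orthoconvex polygon* with $k$ vertices. This is a closed region bounded by a simple polygon with axis-parallel edges, which every axis-parallel line meets in a segment or not at all. Paths consist of finitely many axis-parallel segments, and $d$ denotes the Manhattan ($L_1$) distance. Given a *pricing factor* $R\in[0,1]$, the fare of a path is $R$ times its length inside $\mathcal N$, and its cost is the fare plus its length outside $\mathcal N$. For $i=1,\dots,n$, customer $i$ travels from a point $s_i$ to a point $t_i$ along a path of minimum cost $J_i(R)$. The company seeks to maximize the sum $B(R)$ of the fares.

Among equally cheap paths, a customer takes one with the highest fare. This standard convention [3], implicit in [4], ensures that the maximum exists. Arithmetic operations and comparisons on real numbers take constant time, and $\log x$ stands for $\max\{1,\log_2 x\}$.

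Theorem 10 of [4] states that an optimal $R$ can be found in $O(nk\log n\log^3 k)$ time. The argument begins with a staircase network and a destination lying on it, and passes to arbitrary destinations by divide and conquer. The exterior of the polygon is then cut into four quadrants. Three further divide-and-conquer algorithms handle a destination inside the polygon, endpoints in adjacent quadrants, and endpoints in opposite quadrants. This account and the numbering follow the conference version, which states the last three steps without proof; we have not had access to the journal text. The other results of [4], on fixed fares, Euclidean highways and a sharper bound for staircases, are not revisited here.

Our proof does not distinguish between positions of the endpoints. We assign a few *hubs* to each possible boarding point, so that any two such points have a common hub in their bounding rectangle. Once a hub is fixed, the entrance and the exit can be chosen independently. A badly placed hub can only overestimate the cost, so we never test on which side of a hub a point lies, or even whether the hub belongs to $\mathcal N$.

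The tools are known. From [4] we keep the restriction to finitely many boarding points, the addition of two cost functions at an intermediate point, and the recovery of the profit from the slopes of the cost. Our hubs form a 2-hop labeling in the sense of Cohen et al. [6]. They come from the median splitting of Bentley [1], which Clarkson et al. [5] and Gudmundsson et al. [9] applied to rectilinear paths. Sums and minima of envelopes are combined, in dual form, by Bernholt et al. [2] and Eppstein [7]. What we add is the observation that hubs make the case analysis of [4] unnecessary.

In Section 2 we reduce the choice of a route to the choice of two points among at most $k+4$. Section 3 uses hubs to make this choice for all values of $R$ at once. In Section 4 we maximize the profit.

## 2 Manhattan Stations

We start with a well-known property of orthoconvex polygons, which we prove on the Hanan grid [10].

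**Lemma 1** *Any two points $p,q\in\mathcal N$ are joined inside $\mathcal N$ by a path of length $d(p,q)$.*

**Proof.** Draw the axis-parallel lines through $p$, $q$ and the vertices of $\mathcal N$. The polygon is a connected union of cells of this grid, so the grid edges it contains form a connected graph. Take a shortest path from $p$ to $q$ in this graph. If it moved both left and right, it would leave some vertical grid line and later return to it. By orthoconvexity, we could shorten it by staying on that line. Likewise, it does not move both up and down. Its length is therefore $d(p,q)$. □

Until the end of Section 3, we fix a customer $i$ and write $s=s_i$ and $t=t_i$. On each axis-parallel line through $s$ that meets $\mathcal N$, mark the point of $\mathcal N$ closest to $s$, which may be $s$ itself. Do the same for $t$. The marked points and the vertices of $\mathcal N$ are called *stations*. They form a set $V$ of at most $k+4$ points, found in $O(k)$ time by scanning the edges. For $p,q\in\mathcal N$, let

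$$c_R(p,q)=d(s,p)+R\,d(p,q)+d(q,t).$$

**Lemma 2** *For every $R\in[0,1]$, a cheapest path from $s$ to $t$ exists, and*

$$J_i(R)=\min\Big\{d(s,t),\ \min_{p,q\in V}c_R(p,q)\Big\}.$$

**Proof.** The cost of any path is at most its length and at least $R$ times its length. Hence some path from $s$ to $t$ costs at most $d(s,t)$ and, by Lemma 1, for any $p,q\in\mathcal N$ some path costs at most $c_R(p,q)$. Conversely, a path that misses $\mathcal N$ costs at least $d(s,t)$, and a path whose first and last points in $\mathcal N$ are $p$ and $q$ costs at least $c_R(p,q)$. It remains to show that a pair of stations minimizes $c_R$ over $\mathcal N\times\mathcal N$.

By compactness, we can choose among the minimizing pairs one for which $d(s,p)+d(q,t)$ is smallest. Then $p$ cannot slide horizontally or vertically towards $s$ within $\mathcal N$. Indeed, sliding by a small $\varepsilon>0$ would decrease $d(s,p)$ by $\varepsilon$ and increase $R\,d(p,q)$ by at most $\varepsilon$, contradicting our choice.

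If $p$ is on an axis-parallel line through $s$, it follows that $p$ is the point marked for $s$ on that line. Otherwise, $p$ differs from $s$ in both coordinates, so it could slide towards $s$ along any axis-parallel segment of $\mathcal N$ having $p$ in its relative interior. There is thus no such segment, and $p$ is a vertex. Hence $p\in V$, and symmetrically $q\in V$. □

The shape of the network plays no further role.

## 3 Transfer Hubs

Lemma 2 expresses $J_i$ as the lower envelope, that is, the pointwise minimum, of $O(k^2)$ lines. We now reduce this number.

**Lemma 3** *In $O(k\log^2 k)$ time, we can assign to each station $p$ a set $H(p)$ of $O(\log^2 k)$ points of the plane, called its hubs, such that for all $p,q\in V$,*

$$d(p,q)=\min_{z\in H(p)\cap H(q)}\big(d(p,z)+d(z,q)\big).$$

**Proof.** Store the distinct $x$-coordinates of the stations at the nodes of a balanced binary search tree. Let $X(p)$ consist of the $O(\log k)$ keys on the path from the root to the $x$-coordinate of $p$, both ends included. Define $Y(p)$ in the same way from the $y$-coordinates, and let

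$$H(p)=X(p)\times Y(p).$$

In a search tree, the lowest common ancestor of two keys lies in the closed interval between them. Taking this ancestor in each tree gives a point $z\in H(p)\cap H(q)$ that is between $p$ and $q$ in both coordinates. It satisfies $d(p,z)+d(z,q)=d(p,q)$. By the triangle inequality, no other point gives a smaller sum. □

We also need to add envelopes. We use the classical fact that the lower envelope of $m$ lines has at most $m$ linear pieces and can be computed in $O(m\log m)$ time, by Graham's convex hull algorithm [8] in the dual plane.

**Lemma 4** *Given nonempty sets of lines of total size $M$, the sum of their lower envelopes can be computed in $O(M\log M)$ time. It has at most $M$ linear pieces, and is the lower envelope of the lines supporting them.*

**Proof.** Compute each envelope and sort all their breakpoints, of which there are fewer than $M$. Sweep through them, updating the slope and offset of the sum in constant time at each one. The sum is concave because each term is, so it is the minimum of the lines supporting its pieces. □

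**Lemma 5** *In $O(k\log^3 k)$ time, we can compute $O(k\log^2 k)$ lines whose lower envelope on $[0,1]$ is $J_i$.*

**Proof.** For each hub $z$, let $V_z=\{p\in V: z\in H(p)\}$. These sets have total size $O(k\log^2 k)$. We obtain them in $O(k\log^3 k)$ time by sorting the pairs $(z,p)$ with $z\in H(p)$.

Since $R\ge0$, we may substitute Lemma 3 into $c_R(p,q)$ and exchange the minima. This gives

$$\min_{p,q\in V}c_R(p,q)=\min_z\Big[\min_{p\in V_z}\big(d(s,p)+R\,d(p,z)\big)+\min_{q\in V_z}\big(R\,d(z,q)+d(q,t)\big)\Big].$$

The expression in square brackets is the sum of two lower envelopes of $|V_z|$ lines each. Lemma 4 turns it into the lower envelope of at most $2|V_z|$ lines, in $O(|V_z|\log k)$ time. We collect these lines over all hubs and include the constant line $d(s,t)$. By Lemma 2, their lower envelope on $[0,1]$ is $J_i$. Summing over $z$ gives the stated bounds. □

## 4 The Fare Box

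It remains to add up the costs of the customers and read off the profit.

**Theorem 6** *Let $\mathcal N$ be an orthoconvex polygon with $k$ vertices, and consider $n$ customers under proportional pricing and the $L_1$ distance, with ties resolved in favor of the company. A factor $R\in[0,1]$ of maximum profit $B(R)$ can be computed in $O(nk\log^2 k\log(nk))$ time, and hence in $O(nk\log n\log^3 k)$ time.*

**Proof.** Apply Lemma 5 to every customer, and then Lemma 4 to the $n$ resulting sets of lines. In $O(nk\log^2 k\log(nk))$ time we obtain the total cost $J=\sum_i J_i$. It is described by values $0=r_0<r_1<\dots<r_m=1$, with $m=O(nk\log^2 k)$, and by its slope $\sigma_j$ on each interval $[r_{j-1},r_j]$. We claim that

$$B(R)=\sigma_j R\qquad\text{for } r_{j-1}<R\le r_j .$$

Choose any path for each customer. As a function of the pricing factor, the total cost of these paths is a line whose slope is their total length inside $\mathcal N$. This line is nowhere below $J$ on $[0,1]$, and it touches $J$ at $R$ exactly when all the paths are cheapest for $R$. By the tie rule, $B(R)$ is $R$ times the largest slope of such a line touching $J$ at $R$.

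A line touching $J$ at $R$ has slope at most $\sigma_j$, since otherwise it would pass below $J$ just to the left of $R$. On the other hand, take paths that are cheapest at the midpoint of $[r_{j-1},r_j]$. Their line touches $J$ in the interior of a linear piece and is nowhere below it, so it coincides with that whole piece. It therefore has slope $\sigma_j$ and touches $J$ at $R$. This proves the claim, and also shows that $\sigma_j\ge0$.

Since $B(0)=0$, the profit is maximized by a value $r_j$ for which $\sigma_j r_j$ is largest, and one scan finds it. The second time bound follows from $\log(nk)\le 2\log n\log k$. □
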